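# Sensitivity of Bounds on Variables Satisfying a Fixed Number of Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible system of $m$ quadratic equations or inequalities, not necessarily convex, in $n$ variables restricted to a polytope. When the quadratic constraints are relaxed by $\varepsilon$, the feasible set and the tightest bounds on the variables move by $O(\varepsilon^{1/\ell})$ for some $\ell$. This paper determines the worst case of $\ell$ up to a factor depending only on $m$. It is 4 for two constraints in any dimension $n\ge2$, and it has order $n^{m-1}$ for every fixed $m\ge3$. This order is attained by the bound on a single variable, even with separable constraints. In particular, the value $\ell=2^m$ conjectured by Luo and Sturm is valid exactly when $m\le2$.

**Key words.** Nonconvex, quadratic constraints, error bound, Łojasiewicz exponent.

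## 1. Introduction

Branch and bound methods for nonconvex programming need bounds on the variables. Hamed and McCormick [9] calculate such bounds by separating the constraints, relaxing them, and eliminating variables. Any procedure of this kind raises the question of how much a bound can deteriorate when the constraints are relaxed slightly. We answer it, in the worst case, for a fixed number of quadratic constraints and any number of linear ones.

Let $X\subset\mathbb R^n$ be a polytope and let $g_1,\dots,g_m$ be real polynomials of degree at most two. Each $g_i$ gives one constraint, either $g_i\le0$ or $g_i=0$, whose violation is $\max(g_i,0)$ or $|g_i|$ respectively. Let $f(x)$ be the largest violation, and assume that $S=\{x\in X:f(x)=0\}$ is nonempty. Call $\ell>0$ *admissible* if there is a constant $C$, depending on the system, such that

$$\operatorname{dist}(x,S)\le Cf(x)^{1/\ell}\qquad\text{for all }x\in X .$$

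The tightest upper bound on $x_j$ in the relaxed system is $U_j(\varepsilon)=\max\{x_j:x\in X,\ f(x)\le\varepsilon\}$. An admissible $\ell$ gives $U_j(\varepsilon)-U_j(0)\le C\varepsilon^{1/\ell}$, and likewise for lower bounds. Let $\ell(n,m)$ be the infimum of the numbers admissible for all such systems.

MAIN THEOREM.

(a) *For $m=2$ the number 4 is always admissible, and $\ell(n,2)=4$ for $n\ge2$.*

(b) *For all $n$ and $m$ the number $1+(8m(n+1))^{m-1}$ is always admissible.*

(c) *For $m\ge3$ and $n\ge20m$ there is a feasible system of $m$ quadratic inequalities on a box such that, for some $c>0$ and all small $\varepsilon>0$,*

$$U_1(\varepsilon)-U_1(0)\ge c\,\varepsilon^{1/\ell},\qquad\text{where }\ \ell\ge\Big(\frac n{80m}\Big)^{m-1}.$$

*The same holds when the constraints are read as equations.*

*Hence $\ell(n,m)=\Theta(n^{m-1})$ for every fixed $m\ge3$.*

The closest earlier results fall into four groups.

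1. *Convex constraints.* Linear systems admit $\ell=1$ (Hoffman [12]). Convex quadratic inequalities admit $\ell=2^m$ (Wang and Pang [20]).
2. *One or two nonconvex constraints.* Luo and Sturm [17] proved that 2 is admissible for one quadratic constraint together with linear ones, and conjectured the value $2^m$ in general. Jiang and Li [13] obtained 4 for the optimal set of the trust region subproblem, which is a special case of (a).
3. *General polynomial systems.* The estimates of Kollár [15], Li, Mordukhovich and Pham [16], and Basu and Mohammad-Nezhad [2] grow at least exponentially with $n$.
4. *Few quadratics.* Estimates polynomial in $n$ are known for Betti numbers (Barvinok [1]), sample points (Grigoriev and Pasechnik [6]) and algebraic degrees (Nie and Ranestad [18]). It is asked in [2] whether the Łojasiewicz exponent behaves similarly. Part (b) shows that it does, for the distance to the feasible set.

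Section 2 translates the problem into one about symmetric matrices. Sections 3, 4 and 5 prove (a), (b) and (c). Section 6 contains conclusions. Standard facts about semialgebraic functions of one variable are taken from [3].

## 2. Reducing the Problem to Symmetric Matrices

Write $\Delta_k=\{\lambda\in\mathbb R^k:\lambda\ge0,\ \sum\lambda_i=1\}$. Given matrices $M_1,\dots,M_k$, put $M(\lambda)=\sum\lambda_iM_i$. The next proof uses a smooth penalty, in the manner of Borwein and Preiss [4].

LEMMA 2.1. *Suppose $\ell\ge2$ is not admissible. Then there are real symmetric matrices $M_1,\dots,M_k$ of order $N\le n+1$, with $1\le k\le m$, and a sequence of triples $(\xi,\lambda,\varepsilon)$ with $\|\xi\|=1$, $\lambda\in\Delta_k$ and $0<\varepsilon\to0$, along which*

$$\xi^TM_i\xi=\varepsilon\quad(i=1,\dots,k),\qquad \|M(\lambda)\xi\|=o(\varepsilon^{1-1/\ell}).\tag{2.1}$$

*If $k=2$, one can also arrange that $\lambda\to\lambda^*$, where $M(\lambda^*)$ has at most one negative eigenvalue.*

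*Proof.* For a sequence $\delta\to0$ there are points $a\in X$ with $\rho=\operatorname{dist}(a,S)>0$ and $f(a)^{1/\ell}\le\delta\rho$. Put $\kappa=4\delta/\rho$, and let $x$ minimize

$$\Psi(x')=f(x')^{1/\ell}+\kappa\|x'-a\|^2$$

over $X$. Since $\Psi(x)\le\delta\rho$, we have $\|x-a\|\le\rho/2$. Thus $\varepsilon=f(x)$ is positive, and $\varepsilon^{1/\ell}\le\delta\rho\to0$.

Near $x$ define $\omega(x')=(\Psi(x)-\kappa\|x'-a\|^2)^\ell$. Then $f\ge\omega$ on $X$ near $x$, with equality at $x$. Differentiating, and using $\kappa\le4\delta^2\varepsilon^{-1/\ell}$, gives

$$\|\nabla\omega(x)\|\le4\ell\delta\,\varepsilon^{1-1/\ell},\qquad \nabla^2\omega(x)\succeq-8\ell\delta^2\varepsilon^{1-2/\ell}I.\tag{2.2}$$

Pass to a subsequence along which $x$ lies in the relative interior of a fixed face of $X$, and the maximum defining $f(x)$ is attained by a fixed set $h_1,\dots,h_k$ of the functions $\pm g_i$. Since $\varepsilon>0$, we have $k\le m$. Restrict all functions to the affine hull of the face, in orthonormal coordinates. Then $x$ is an unconstrained local minimizer of $\max_i(h_i-\omega)$, so

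$$\sum\lambda_i\nabla h_i(x)=\nabla\omega(x)\quad\text{for some }\lambda\in\Delta_k.\tag{2.3}$$

Write $h_i(x)=\hat x^TM_i\hat x$, where $\hat x=(1,x)$. The vector $M(\lambda)\hat x$ has first entry $\varepsilon-x^T\nabla\omega(x)/2$, and its remaining entries form $\nabla\omega(x)/2$. Since $1\le\|\hat x\|=O(1)$, normalizing $\hat x$ and rescaling $\varepsilon$ gives (2.1).

Now let $k=2$. If $\nabla h_1(x)\ne\nabla h_2(x)$, then $x$ is a critical point of $\sum\lambda_ih_i-\omega$ and minimizes it locally on the smooth hypersurface $h_1=h_2$. The Hessian of this function is therefore positive semidefinite on a hyperplane.

If the two gradients are equal, every $\lambda$ satisfies (2.3), and the maximum of the Hessian forms of $h_1-\omega$ and $h_2-\omega$ is everywhere nonnegative. Yuan's lemma [21] states that two quadratic forms with this property have a positive semidefinite convex combination. We choose $\lambda$ accordingly.

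Pass to limits $x^*$ and $\lambda^*$. By (2.2), the Hessian of $\sum\lambda_i^*h_i$ has at most one negative eigenvalue. Since $M(\lambda^*)\hat x^*=0$, the matrix $M(\lambda^*)$ is congruent to the direct sum of zero and that Hessian. QED.

## 3. Finding the Exponent for Two Constraints

THEOREM 3.1. *Let $A$ and $B$ be real symmetric matrices, where $A$ has at most one negative eigenvalue. There are $C,\tau_0>0$ such that*

$$\xi^TA\xi\le C\,\|(A+\tau B)\xi\|^{4/3}\|\xi\|^{2/3}\qquad\text{whenever }\xi^TB\xi=0,\ |\tau|\le\tau_0 .$$

*Proof.* After an orthogonal projection we may assume that $\ker A\cap\ker B=0$. The hypothesis on $A$ is used in the following form.

$(*)$ *If $A$ is negative semidefinite on the span of $p$ and $p'$, then $Ap$ and $Ap'$ are linearly dependent.*

Indeed, modulo $\ker A$ the positive eigenspace has codimension at most one, so it meets every plane nontrivially.

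By Rellich's theorem [14, Chapter II, §6], the matrix $A+\tau B$ has eigenvalues $\mu_j(\tau)$ and orthonormal eigenvectors $e_j(\tau)=\sum_ie_{j,i}\tau^i$ which are real analytic near 0. Let $o_j\in\{0,1,\dots,\infty\}$ be the order of vanishing of $\mu_j$ at 0.

PART ONE. (The possible orders). If $o_j\ge2$, let $c_j$ be the coefficient of $\tau^2$ in $\mu_j$, and call $j$ *exceptional* if $c_j\ge0$. For $o_j\ge2$ we have

$$Ae_{j,0}=0,\qquad Ae_{j,1}=-Be_{j,0},\qquad Ae_{j,2}+Be_{j,1}=c_je_{j,0}.$$

It follows that $e_{i,1}^TAe_{j,1}=-c_j\delta_{ij}$ whenever $o_i,o_j\ge2$. The vectors $Ae_{j,1}$ for these indices are independent, because $B$ is injective on $\ker A$. By $(*)$, at most one index is exceptional.

Next, every finite $o_j$ is at most 4. Suppose $o_j\ge5$, and write $p_i=e_{j,i}$. Then $Ap_0=0$ and $Ap_{i+1}=-Bp_i$ for $0\le i\le3$. Symmetry gives

$$p_i^TAp_{i'}=p_0^TAp_{i+i'}=0\qquad(i,i'\in\{1,2\}).$$

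Since $Ap_1\ne0$, property $(*)$ gives $Ap_2=cAp_1$ for some $c$, that is, $Bp_1=cBp_0$. Hence $(A+\tau B)(p_0+\tau(p_1-cp_0))=0$ for all $\tau$, and some eigenvalue vanishes identically. Its index is exceptional and so equals $j$. Thus $o_j=\infty$.

PART TWO. (The estimate). Let $\|\xi\|=1$, $\varepsilon=\xi^TA\xi$ and $\gamma=\|(A+\tau B)\xi\|$. We may assume that $\gamma$ is small and positive. If $\tau=0$, the spectral theorem gives $\varepsilon=O(\gamma^2)$. So let $\tau\neq0$.

Put $a_j=e_j(\tau)^T\xi$, so that $|\mu_ja_j|\le\gamma$. Let $\Sigma_o$ be the sum of $\mu_j(\tau)a_j^2$ over the indices with $o_j=o$. Then

$$\varepsilon=\Sigma_0+\dots+\Sigma_4,\qquad \Sigma_o=O\big(\min(|\tau|^o,\ \gamma^2/|\tau|^o)\big).\tag{3.1}$$

Differentiating the spectral decomposition with $\xi$ fixed gives $0=\xi^TB\xi=\sum\mu_j'a_j^2+O(\gamma)$. For finite $o_j$ we have $\tau\mu_j'=(o_j+O(\tau))\mu_j$. Therefore

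$$\Sigma_1+2\Sigma_2+3\Sigma_3+4\Sigma_4=O(\gamma|\tau|).\tag{3.2}$$

Thus $\Sigma_1$ is both $O(\gamma^2/|\tau|)$ and $O(\tau^2+\gamma|\tau|)$. Comparing $|\tau|$ with $\gamma^{2/3}$ shows that $\Sigma_1=O(\gamma^{4/3})$. Also $\Sigma_0=O(\gamma^2)$.

CASE (i). *No $o_j$ equals 3 or 4.* Then $\Sigma_2$ is both $O(\gamma^2/\tau^2)$ and $O(\gamma^{4/3}+\gamma|\tau|)$. Comparing $|\tau|$ with $\gamma^{1/3}$ gives $\Sigma_2=O(\gamma^{4/3})$, as required.

CASE (ii). *Some $o_j=o$ equals 3 or 4.* This index is the exceptional one. All other orders are therefore at most 2, and $\Sigma_2\le0$. Eliminating $\Sigma_o$ by (3.2) gives

$$\varepsilon=\Sigma_0+(1-1/o)\Sigma_1+(1-2/o)\Sigma_2+O(\gamma|\tau|)\le O(\gamma^{4/3}+\gamma|\tau|).$$

It remains to show that $|\tau|=O(\gamma^{1/3})$. Suppose $|\tau|>\gamma^{1/3}$. Then $a_i=O(\gamma/\tau^2)=O(\gamma^{1/3})$ for $i\ne j$, so $a_j^2\ge1/2$ and $\tau^4=O(|\Sigma_o|)$. But (3.1) and (3.2) give $\Sigma_o=O(\gamma|\tau|)$. Hence $|\tau|^3=O(\gamma)$. QED.

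*Proof of (a).* Suppose 4 is not admissible. Apply Lemma 2.1 and put $\gamma=\|M(\lambda)\xi\|=o(\varepsilon^{3/4})$. If $k=1$, the spectral theorem gives $\varepsilon=O(\gamma^2)$. If $k=2$, Theorem 3.1 with $A=M(\lambda^*)$ and $B=M_1-M_2$ gives $\varepsilon=O(\gamma^{4/3})$. Both are contradictions.

The familiar system $x_1^2-x_2\le0$, $x_2^2\le0$ has violation $t^4$ at $(t,t^2)$, so no smaller number is admissible for it. QED.

## 4. Bounding the Exponent for Any Number of Constraints

A rational number greater than 1 with denominator at most $q$ is at least $1+1/q$. This observation underlies the effective inequalities of Gwoździewicz [8] and of D'Acunto and Kurdyka [5]. To keep $q$ small, we first replace the vector $\xi$ by a least squares problem in which only the multipliers remain.

THEOREM 4.1. *Let $M_1,\dots,M_k$ be real symmetric matrices of order $N$, and let $q=(8kN)^{k-1}$. There is a constant $C$ with the following property for all small $\gamma>0$. If $\|\xi\|=1$, $\lambda\in\Delta_k$, $\|M(\lambda)\xi\|\le\gamma$, and $\xi^TM_i\xi=\varepsilon$ for every $i$, then $|\varepsilon|\le C\gamma^{1+1/q}$.*

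*Proof.* Let $\mathbf 1=(1,\dots,1)$. Suppose $M(d)=0$ for some $d\ne0$. If $\mathbf 1^Td\ne0$, then $\varepsilon=0$. If $\mathbf 1^Td=0$, we can move $\lambda$ along $d$ to a facet of $\Delta_k$ and use induction on $k$. So assume that the $M_i$ are linearly independent.

PART ONE. (Eliminating $\xi$). Put $t=\gamma^2$ and define

$$W=\big(I+M(\lambda)^2/t\big)^{-1},\qquad G_{ij}=\operatorname{tr}(WM_iWM_j),$$

$$E(\lambda,t)=\min\{d^TGd:\mathbf 1^Td=1\}=1/(\mathbf 1^TG^{-1}\mathbf 1).$$

The matrix $G$ is positive definite, because $d^TGd=\|W^{1/2}M(d)W^{1/2}\|_F^2$ in the Frobenius norm. We have $\xi^TW^{-1}\xi\le2$, and $\varepsilon=\xi^TM(d)\xi$ whenever $\mathbf 1^Td=1$. Therefore

$$\varepsilon^2\le4E^*(t),\qquad\text{where }E^*(t)=\max_{\lambda\in\Delta_k}E(\lambda,t).\tag{4.1}$$

The function $E^*$ is positive and semialgebraic, so $E^*(t)\sim ct^\alpha$ as $t\to0$, with $c>0$ and $\alpha$ rational. Choose a semialgebraic maximizer $\lambda(t)$. For small $t$ it is smooth and lies in the relative interior of a fixed face of $\Delta_k$.

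PART TWO. (Showing that $\alpha>1$). Let $R(t)=(t^{-1/2}M(\lambda(t))+iI)^{-1}$. Its entries are bounded and have semialgebraic real and imaginary parts. Their Puiseux expansions show that $tR'(t)\to0$.

Put $d=\lambda-2t\lambda'$. Then

$$\mathbf 1^Td=1,\qquad R'=\tfrac12t^{-3/2}RM(d)R,\qquad RR^*=R^*R=W.$$

Hence $E^*(t)\le d^TGd=4t^3\|R'\|_F^2=o(t)$, and $\alpha>1$.

PART THREE. (Bounding the denominator of $\alpha$). Let $p=\det(tI+M(\lambda)^2)$. The entries of $\hat G=p^2G$ are polynomials in $(\lambda,t)$ of degree at most $4N$ in $\lambda$. Thus

$$E=\frac{\det\hat G}{p^2\,\mathbf 1^T(\operatorname{adj}\hat G)\mathbf 1}$$

has numerator and denominator of degree at most $4kN$ in $\lambda$.

Restrict $E$ to the affine hull of the face containing $\lambda(t)$, and work over the algebraic closure of $\mathbb R(t)$. Where the denominator is nonzero, the critical set of $E$ is given by at most $k-1$ equations of degree at most $8kN$. By Bézout's inequality [10] it has at most $q$ irreducible components, and $E$ is constant on each. So there are at most $q$ critical values. They are permuted by the Galois group of $\mathbb R(t)$, and the germ of $E^*$ is one of them.

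Consequently $E^*$ is algebraic over $\mathbb R(t)$ of degree at most $q$. By the Newton polygon, $\alpha$ has denominator at most $q$. Hence $\alpha\ge1+1/q$, and (4.1) completes the proof. QED.

*Proof of (b).* Let $q=(8m(n+1))^{m-1}$. If $q+1$ were not admissible, Lemma 2.1 would give $\gamma=\|M(\lambda)\xi\|=o(\varepsilon^{q/(q+1)})$, contrary to Theorem 4.1. QED.

## 5. Constructing Systems Which Attain the Bound

Section 5.1 shows the mechanism on a small example, where two constraints gain a factor of order $n$. Sections 5.2 and 5.3 construct a block in which two constraints gain $n^2$ and three gain $n^3$. Section 5.4 joins such blocks, and Section 5.5 gives two consequences.

### 5.1. A SMALL EXAMPLE

EXAMPLE 5.1.1. In the $n=r+2$ variables $w_1,\dots,w_r,p,y$, let

$$g_1=\sum_{j=1}^rw_j^2-p,\qquad g_2=w_1p-2\sum_{j=1}^{r-1}w_jw_{j+1}-y,\qquad g_3=\sum_{j=2}^rw_j^2+w_1y.$$

Then

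$$g_3+w_1g_2+w_1^2g_1=\sum_{j=1}^{r-1}(w_{j+1}-w_1w_j)^2+w_1^2w_r^2 .$$

So the origin is the only real solution of $g_1=g_2=g_3=0$. Take $w_j=t^j$, and choose $p,y$ so that $g_1=g_2=0$. Then $g_3=t^{2r+2}$, and every admissible number is at least $2n-2$. This exceeds $2^3$ when $n\ge6$.

### 5.2. REPRESENTING A RATIONAL FUNCTION BY HERMITIAN MATRICES

Fix an even integer $r\ge2$. For $z\in\mathbb C$, let $J(z)$ be the Hermitian tridiagonal matrix with diagonal $1,2,\dots,r$ and all subdiagonal entries equal to $z$. For real $v$ put

$$D(v,s)=\det(sI-J(v)).$$

This polynomial is monic in $s$, has total degree $r$, and is even in $v$. Write $D_s=\partial D/\partial s$.

The roots $s_1(v)<\dots<s_r(v)$ are simple for every real $v$. So are the eigenvalues of $\lim_{v\to\infty}J(v)/v$. Hence on the real curve $\Gamma=\{D=0\}$ we have, for some $c_0>0$,

$$|s|\le r+2|v|,\qquad |D_s|\ge c_0(1+|v|)^{r-1}.\tag{5.2.1}$$

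The next lemma is a version of the Hermitian form of the Helton–Vinnikov theorem [11]. The first half of its proof follows Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman [7].

We use the matrix Fejér–Riesz theorem on the line [19, Chapter 6]: a matrix polynomial $H(v)$ which is positive definite for all real $v$ can be written there as $R(v)^*R(v)$, where $R$ is a square matrix polynomial that is invertible for $\operatorname{Im}v\ge0$.

LEMMA 5.1. *Let $e\in\{0,1\}$. Let $F(v,s)$ be a real polynomial, even in $v$, of degree at most $r-1$ in $s$ and total degree at most $r-1+2e$. Suppose $F/D_s>0$ on $\Gamma$. Then*

$$(F/D)(|z|,s)=b(z)^*(sI-T(z))^{-1}b(z)\qquad(z\in\mathbb C).$$

*Here $T(z)$ is Hermitian of order $2r$, and its eigenvalues are the numbers $s_i(|z|)$. Both $T$ and $b$ are affine in $(\operatorname{Re}z,\operatorname{Im}z)$, and $b$ is constant if $e=0$.*

*Proof.* Write

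$$F/D=\sum_i\frac{\rho_i}{s-s_i}=\sum_{j\ge0}h_j(v)s^{-j-1}.$$

The residues $\rho_i$ are positive. The $h_j=\sum_i\rho_is_i^j$ are polynomials in $v$, and $\deg h_0\le2e$. The matrix $H=(h_{i+j})_{0\le i,j<r}$ is thus positive definite for real $v$. Factor it as $R^*R$ as above.

Let $K(v)$ be the matrix of multiplication by $s$ modulo $D$ in the basis $1,s,\dots,s^{r-1}$. Since $HK$ is symmetric, the rational matrix $\tilde T=RKR^{-1}$ is Hermitian for real $v$. It has no poles in the closed upper half-plane, and by reflection it has none in the lower. It is therefore a polynomial. Its eigenvalues $s_i(v)$ are $O(1+|v|)$, so $\tilde T=A+vB$ with $A,B$ Hermitian.

The first column $\tilde b$ of $R$ satisfies $\tilde b^*\tilde T^j\tilde b=h_j$ for all $j$. Hence $F/D=\tilde b^*(sI-\tilde T)^{-1}\tilde b$. The case $j=0$ shows that $\tilde b=b'+vb''$, with $b''=0$ if $e=0$. Now put

$$T(z)=\begin{pmatrix}A&\bar zB\\ zB&A\end{pmatrix},\qquad b(z)=\begin{pmatrix}b'\\ zb''\end{pmatrix}.$$

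For $v=|z|$ this pair is unitarily equivalent to $\tilde T(v)\oplus\tilde T(-v)$ with the vector $(\tilde b(v),\tilde b(-v))/\sqrt2$. Since $F$ and $D$ are even in $v$, the lemma follows. QED.

### 5.3. THE BASIC BLOCK

LEMMA 5.2. *There are quadratic polynomials $q_0,q_1,q_2,q_3$ in the real coordinates of $x=(z,u,w)\in\mathbb C\times\mathbb R\times\mathbb R^{18r}$, a real affine function $\sigma(w)$, a number $v_0>0$, and real analytic functions $\varphi,\chi$ on $\mathbb R$, with the following properties. Put*

$$\Lambda(x,s)=q_0(x)+(\operatorname{Re}z)\,q_1(x)+(\operatorname{Im}z)\,q_2(x)+s\,q_3(x).$$

1. *The function $\chi$ has a zero of finite order $\mu\ge r^2/16$ at $v_0$.*
2. *For all $x$ we have $\Lambda(x,\varphi(|z|))\ge0$.*
3. *There is a real analytic map $x(z)=(z,\chi(|z|),w(z))$, defined near $v_0$, on which $\Lambda(x,\varphi(|z|))=0$ and $q_3=0$.*
4. *If $\Lambda(x,\varphi(|z|))=0$ and $z$ is near $v_0$, then $u=\chi(|z|)$ and $\sigma(w)=\sigma(w(z))$.*
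5. *Near $(v,\theta)=(v_0,0)$, the equation $\sigma(w(ve^{i\theta}))=0$ is equivalent to $v=v_0+\zeta(\theta)$, where $\zeta$ is analytic with a zero of order $2r-2$ at 0.*

*Proof.* PART ONE. (Choosing a curve). Let $F=7D_s+c$, where the real constant $c$ is so small that $F/D_s\ge6$ on $\Gamma$. Choose $c$ also so that it is not a complex critical value of $D-7D_s$.

The leading form of $D$ has distinct linear factors. The projective curve $D-F=0$ is therefore smooth, and hence irreducible. Consequently no nonzero polynomial of degree less than $r$ vanishes on an arc of it.

The residues of $F/D$ are at least 6. So there is a unique $\varphi(v)>s_r(v)$ with $(F/D)(v,\varphi(v))=1$. The function $\varphi$ is analytic, and $\varphi(v)\ge s_r(v)+6\ge r+6$. Put

$$V(v,s)=v^2+r+2-s.$$

By (5.2.1), $V\ge(1+v^2)/3$ on $\Gamma$. On the other hand, $V(1,\varphi(1))\le-3$.

Let $D_1/D$ be the first diagonal entry of $(sI-J(v))^{-1}$. The polynomial $D_1$ is even in $v$ and has degree $r-1$. The function $(D_1/D)(v,\varphi(v))$ is not constant on any interval. Otherwise $D_1$ would be a constant multiple of $F$, which is impossible because at $v=0$ the function $D_1/D=1/(s-1)$ has one pole and $F/D$ has $r$. Choose $v_0>0$ at which this function has nonzero derivative and $V(v_0,\varphi(v_0))<-2$.

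The polynomials which are even in $v$ and have total degree at most $r/2$ form a space of dimension $\lfloor(r/2+2)^2/4\rfloor\ge r^2/16+1$. By linear algebra there is a nonzero $Q$ in this space for which

$$\chi(v)=Q(v,\varphi(v))$$

vanishes at $v_0$ to order at least $r^2/16$. Irreducibility makes the order finite. This proves 1.

PART TWO. (Choosing the quadratics). For $\beta>0$ define

$$F_0=\beta D_1,\qquad F_1=VF-\beta(Q^2+Q+D_1)+c_1D,$$

$$F_2=F-\beta(1+Q),\qquad F_3=F+\beta Q,\qquad F_4=F.$$

The constant $c_1$ is chosen to cancel the term $s^r$ in $F_1$. By (5.2.1), on $\Gamma$ we have

$$F_1/D_s\ge2(1+v^2)-O(\beta(1+|v|)),\qquad F_j/D_s\ge6-O(\beta)\quad(j=2,3,4).$$

Fix $\beta$ so small that all of these are positive. Lemma 5.1 then gives pairs $(T_j,b_j)$ representing $F_j/D$ for $j=1,\dots,4$, with $b_2,b_3,b_4$ constant. Represent $F_0/D$ by $T_0=J(z)$ and $b_0=(\sqrt\beta,0,\dots,0)$.

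Set $(a_0,a_1,a_2,a_3)=(1,1,u,1+u)$ and $\Omega=V+u^2+(1+u)^2$. The identity

$$(u-Q)^2=(Q^2+Q)+(1+Q)u^2-Q(1+u)^2$$

gives

$$h(v,s,u):=\Omega+c_1-\sum_{j=0}^3a_j^2\frac{F_j}D=\Omega\Big(1-\frac FD\Big)+\frac{\beta(u-Q)^2}D.\tag{5.3.1}$$

Let $w=(w_0,\dots,w_4)\in\mathbb C^r\times(\mathbb C^{2r})^4$. With $v=|z|$ in $\Omega$, define

$$\Lambda=\Omega+c_1+\sum_{j=0}^3\Big[w_j^*(sI-T_j)w_j-2a_j\operatorname{Re}(b_j^*w_j)\Big]+w_4^*(sI-T_4-b_4b_4^*)w_4.$$

This has the form stated in the lemma, because $v^2=|z|^2$ is quadratic, the $T_j$ are affine in $z$, and each product $a_jb_j$ is affine in $x$.

PART THREE. (Minimizing the block). For $s>s_r(v)$ the matrices $sI-T_j$ are positive definite. Put $\hat w_j=a_j(sI-T_j)^{-1}b_j$ for $j\le3$. Completing squares gives

$$\Lambda=h+\sum_{j=0}^3(w_j-\hat w_j)^*(sI-T_j)(w_j-\hat w_j)+w_4^*(sI-T_4-b_4b_4^*)w_4.\tag{5.3.2}$$

Take $s=\varphi(v)$. Then $D>0$, and (5.3.1) gives $h=\beta(u-\chi(v))^2/D$. Also $b_4^*(sI-T_4)^{-1}b_4=1$. By the Cauchy–Schwarz inequality the last term of (5.3.2) is nonnegative, and it vanishes on the multiples of $\hat w_4=(sI-T_4)^{-1}b_4\neq0$. This proves 2. It also shows that equality forces $u=\chi(v)$ and $w_0=\hat w_0$.

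Conversely, take $u=\chi(v)$, $w_j=\hat w_j$ for $j\le3$, and $w_4=\alpha\hat w_4$ with $\alpha>0$. Then $\Lambda=0$. Differentiating (5.3.2) in $s$ with $x$ fixed gives

$$q_3=-\Omega\,\frac{\partial(F/D)}{\partial s}+\alpha^2\|\hat w_4\|^2 .$$

Here $\partial(F/D)/\partial s<0$, and $\Omega<0$ for $v$ near $v_0$. So exactly one $\alpha>0$ makes $q_3=0$, and it is analytic in $z$. This proves 3. Property 4 follows for any $\sigma$ which depends only on $w_0$.

PART FOUR. (Choosing $\sigma$). Let $z=ve^{i\theta}$ and $s=\varphi(v)$. Conjugating $J(z)$ by a diagonal unitary matrix shows that the entries of $\hat w_0$ are

$$e^{i(j-1)\theta}\omega_j(v),\qquad j=1,\dots,r,$$

with $\omega_j$ real analytic. The Neumann series for $(sI-J(v))^{-1}$ shows that $\omega_j(v_0)>0$. Our choice of $v_0$ gives $\omega_1'(v_0)\ne0$.

The function $(1-\cos\theta)^{r-1}$ is a linear combination of $1,\cos\theta,\dots,\cos(r-1)\theta$. So some real linear function of $w_0$ takes this value on $\hat w_0$ when $v=v_0$. Add a multiple of $\operatorname{Re}w_{0,1}-\omega_1(v_0)$, chosen so that the derivative in $v$ at $(v_0,0)$ is nonzero. Call the result $\sigma$. The implicit function theorem gives 5. QED.

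### 5.4. JOINING THE BLOCKS

*Proof of (c).* Let $k=\lfloor(m-1)/2\rfloor$. Take $k$ copies $x^i=(z^i,u^i,w^i)$ of the block variables, and substitute

$$z^i=v_0+u^{i-1}\qquad(i=2,\dots,k).$$

The variable $z^1$ is real if $m$ is odd and complex if $m$ is even. Below, terms in square brackets are present only when $m$ is even.

Introduce real variables $y_1,\dots,y_k,[y_0]$. Let $g_1,\dots,g_{m-1}$ be the quadratics

$$q_3(x^i),\quad q_1(x^i)-y_i\quad(i=1,\dots,k),\qquad[\,q_2(x^1)-y_0\,].$$

Let $\pi_1,\dots,\pi_{m-1}$ be the corresponding functions $\varphi(|z^i|)$, $\operatorname{Re}z^i$ and $[\operatorname{Im}z^1]$. Define

$$g_0=\sum_{i=1}^k\big(q_0(x^i)+y_i\operatorname{Re}z^i\big)+(u^k)^2+[\,y_0\operatorname{Im}z^1+\sigma(w^1)^2\,].$$

The *base point* has $x^i=x(v_0)$ for all $i$, with the $y_i$ chosen so that $g_1=\dots=g_{m-1}=0$. Let $X$ be a small box centered there. Choose a constant $L>\max_j\max_X|\pi_j|$, and put $g_m=g_0-L\sum_{j=1}^{m-1}g_j$. Then $g_m$ is quadratic, and

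$$g_m+\sum_{j=1}^{m-1}(L+\pi_j)g_j=\sum_{i=1}^k\Lambda\big(x^i,\varphi(|z^i|)\big)+(u^k)^2+[\,\sigma(w^1)^2\,].\tag{5.4.1}$$

Suppose a point of $X$ satisfies $g_1,\dots,g_m\le0$. The left side of (5.4.1) is then nonpositive, so every term on the right vanishes. Thus $u^k=0$ and $u^i=\chi(|z^i|)$ for all $i$. Since $v_0$ is an isolated zero of $\chi$, working backward gives $u^{k-1}=\dots=u^1=0$ and $|z^1|=v_0$. For even $m$, properties 4 and 5 give $\theta=0$ as well. In either case $z^1=v_0$.

Let the first coordinate $x_1$ of the system be $z^1-v_0$ for odd $m$, and $\operatorname{Im}z^1$ for even $m$. The base point is feasible by (5.4.1), so $U_1(0)=0$.

For small $t>0$, put $z^1=v_0+t$ if $m$ is odd and $z^1=(v_0+\zeta(t))e^{it}$ if $m$ is even. Define $x^i=x(z^i)$ successively, and choose the $y_i$ so that $g_1=\dots=g_{m-1}=0$. This curve lies in $X$, and $x_1$ has order $t$ along it. By (5.4.1), $g_m=(u^k)^2$ on the curve, and this vanishes to the exact order

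$$\ell=2\mu^k\quad(m\text{ odd}),\qquad \ell=2(2r-2)\mu^k\quad(m\text{ even}).$$

Hence $U_1(\varepsilon)\ge c\,\varepsilon^{1/\ell}$ for small $\varepsilon$, and $\ell\ge(r/4)^{m-1}$. The argument is unchanged if the constraints are equations.

The number of variables is at most $k(18r+2)+3\le10mr$. Given $n\ge20m$, take the largest even $r\le n/(10m)$ and add unused variables. Then $r\ge n/(20m)$, which gives (c). QED.

### 5.5. SEPARABLE FORM AND THE SIZE OF THE BOUNDS

Write the quadratic part of each $g_i$ as a signed sum of squares of at most $n$ linear forms. Introduce each form as a new variable, as in Step A of [9, Section 4.4], and include the defining linear equations in $X$. The $m$ nonlinear constraints become separable, there are at most $(m+1)n$ variables, and $U_1$ is unchanged. The order $n^{m-1}$ is therefore also attained by separable constraints on a polytope.

The construction also produces very large bounds. Delete $(u^k)^2$ from $g_0$. By (5.4.1), on the feasible set $u^k$ is then an analytic function of $x_1$ with a zero of order $\ell/2$ at 0, and every small value of $x_1$ occurs. Add a variable $x_0\ge0$ and the constraints

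$$x_1\ge\eta,\qquad \pm x_0u^k\le1,$$

using the sign that $u^k$ has for $x_1>0$. For each small $\eta>0$ this system has $m+1$ quadratic constraints and a bounded feasible set. The tightest upper bound on $x_0$ has exact order $\eta^{-\ell/2}$.

## 6. Summary and Conclusions

For $m$ quadratic constraints on a polytope, the worst exponent is 2 for $m=1$ (by [17]), 4 for $m=2$, and of order $n^{m-1}$ for each fixed $m\ge3$. With two constraints, the second order conditions force the nonzero eigenvalues of the associated matrix pencil to vanish to order at most four. With three or more, real systems reach the same order in $n$ as the algebraic degree $2^{m-1}\binom n{m-1}$ of minimizing one generic quadratic subject to the other $m-1$ [18]. No exponent independent of the dimension is then possible.

The results concern exponents. We have not estimated the constant $C$ in terms of the data, and the dependence on $m$ in (b) and (c) is not sharp. We also do not know whether the exponent stays polynomial in $n$ for a fixed number of separable constraints of a fixed degree greater than two.
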